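# Adam at the Critical Step Size: A Temperature Criterion for Convergence and a Gap with SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Li, Yu and Wang (2024) analyze Adam with step sizes $t^{-1/2-\delta}$ and $\beta_{2,t}=1-t^{-\gamma}$. Their near-optimal sample complexity needs $\delta=0$, while their almost sure and $L_1$ convergence theorems need $\delta>0$.

We determine which guarantees hold at $\delta=0$, for every nondegenerate i.i.d. additive noise with finite moments. Convergence in $L_1$ always holds. The other two guarantees depend on whether the limiting preconditioner times the noise covariance must be a scalar matrix. If so, the gradient tends to zero almost surely on every smooth loss bounded from below, and the rate is $\mathcal O(1/\sqrt T)$ with no logarithm. If not, we construct a smooth loss of two variables on which, with probability as close to one as desired, the loss tends to infinity, the gradients are unbounded, and the rate $\ln T/\sqrt T$ is attained. In particular, under standard Gaussian noise, Adam with any $\gamma>1$ can diverge, although SGD with the same step sizes always converges.

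## 1 Introduction

Jin et al. (2024) argue that Adam has the guarantees of stochastic gradient descent (SGD) under the same assumptions. They prove a sample complexity bound, almost sure convergence and $L_1$ convergence. However, the last two results require square-summable step sizes, for which their rate is polynomially worse than $1/\sqrt T$. They also regard a logarithmic loss as unavoidable when the hyperparameters do not depend on the horizon.

We study how far these results can be improved at the critical step size $1/\sqrt t$. The answer depends on a quantity that descent inequalities do not detect. With preconditioner $P$ and noise covariance $\Sigma$, the eigenvalues of $\eta_tP\Sigma/2$ act as temperatures. With one temperature, the noise cannot keep lifting the loss. With two, a suitable loss function acts as a heat engine and carries the iterates uphill forever.

For $\gamma>1$, the regime of the asymptotic theorems of Jin et al., Adam never forgets its first gradient. It can therefore create two temperatures from isotropic noise, which SGD cannot do.

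**Table 1: Comparison of assumptions and convergence results.** Balance is defined in Section 2.3.

| Reference | Noise | Sample complexity | A.S. convergence | $L_1$ convergence |
|---|---|---|---|---|
| Wang et al. (2023), tuned to $T$ | Bounded variance | $\mathcal O(1/\sqrt T)$ | Not addressed | Not addressed |
| Jin et al. (2024), $\delta>0$, $\gamma>1$ | ABC | $\mathcal O(T^{\delta-1/2})$ | Yes | Yes |
| Jin et al. (2024), $\delta=0$ | ABC | $\mathcal O(\ln^2T/\sqrt T)$ if $\gamma=1$; $\mathcal O(\ln T/\sqrt T)$ if $\gamma>1$ | Not addressed | Not addressed |
| **This paper, $\delta=0$, balanced** | Additive | $\mathcal O(1/\sqrt T)$ | **Yes** | **Yes** |
| **This paper, $\delta=0$, unbalanced** | Additive | $\mathcal O(\ln T/\sqrt T)$, attained | **No** | **Yes** |

### 1.1 Related Works

**Last-Iterate Convergence:** Results for general smooth losses use square-summable steps (Bertsekas & Tsitsiklis, 2000; Jin et al., 2024). Jin, Wang and Wang (2024) treat AdaGrad and RMSProp at the critical step size, under additional conditions on the loss that include coercivity. Our positive results restrict the noise instead, and allow unbounded iterates.

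**Lower Bounds:** Reddi et al. (2018) obtain divergence from the bias caused by a constant $\beta_2$. Drori and Shamir (2020) let the noise lift the loss, using a new coordinate at each step. Jiang et al. (2025) and Liu (2026) prove logarithmic lower bounds for AdaGrad, and Ou and Wang (2026) prove one for convex function values. The instances in these complexity bounds depend on the horizon or the target accuracy. Ours is a single function of two variables, and the noise law is prescribed in advance.

**Noise and Detailed Balance:** The two-temperature ratchet is a classical idea (Feynman et al., 1963; Magnasco & Stolovitzky, 1998). Chaudhari and Soatto (2018) observed that anisotropic noise breaks detailed balance in a diffusion model of SGD. We turn this picture into a necessary and sufficient condition for the discrete algorithm. We borrow correctors from homogenization (Bensoussan et al., 1978), and the combination of feedback with Girsanov's theorem from asymptotic coupling (Hairer, 2002).

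## 2 Preliminaries

### 2.1 Adam

Starting from a deterministic $w_1\in\mathbb R^d$, $m_0=0$ and $v_0=v\mathbf 1$ with $v>0$, we consider

$$
\begin{aligned}
v_t&=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^{\circ2},& m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
P_t&=\operatorname{diag}(\phi(v_{t,i})),& w_{t+1}&=w_t-\eta_tP_tm_t.
\end{aligned}
$$

Here $\phi:[0,\infty)\to(0,\infty)$ is nonincreasing and $x\phi(x)$ is nondecreasing. Adam is the case $\phi(x)=1/(\sqrt x+\mu)$ with $\mu>0$. A constant $\phi$ gives SGD with momentum.

We write $\nabla_t=\nabla f(w_t)$, $S_T=\sum_{t\le T}\|\nabla_t\|^2$ and $\mathscr F_t=\sigma(g_1,\dots,g_t)$.

### 2.2 Assumptions

**Assumption 2.1 (Smooth Loss Bounded from Below).** The gradient $\nabla f$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.

**Assumption 2.2 (Additive Noise).** We have $g_t=\nabla_t+\xi_t$. The $\xi_t$ are i.i.d. and centered, with positive definite covariance $\Sigma$ and finite moments of all orders.

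Since $\mathbb E[\|g_t\|^2\mid\mathscr F_{t-1}]=\|\nabla_t\|^2+\operatorname{tr}\Sigma$, the ABC inequality holds with $A=0$ and $B=1$. Thus our counterexamples satisfy the assumptions of Jin et al., while our positive results concern a smaller class of oracles than theirs.

### 2.3 Hyperparameter Settings

We take

$$
\eta_t=t^{-1/2},\qquad \beta_1\in[0,1),\qquad \beta_{2,1}=1-\alpha_0\in(0,1),\qquad \beta_{2,t}=1-t^{-\gamma}\ \ (t\ge2),
$$

with $\gamma\ge1$. This covers both cases with $\delta=0$ in Theorem 3.1 of Jin et al. (Their case $\gamma>1$ lies outside their standing restriction $\gamma\le1+2\delta$. We do not use their theorem.)

If $\gamma>1$, we assume that $\phi(x)\to0$ as $x\to\infty$, as is true for Adam. For SGD the value of $\gamma$ is irrelevant, and we set $\gamma=1$.

**Definition.** Let $P_*=\operatorname{diag}(\phi(\Sigma_{ii}))$. The method is *balanced* if $d=1$, or if $\gamma=1$ and $P_*\Sigma$ is a multiple of the identity.

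For $d\ge2$, SGD is balanced exactly when $\Sigma$ is scalar. Since $x/(\sqrt x+\mu)$ is strictly increasing, Adam is balanced exactly when $\Sigma$ is scalar and $\gamma=1$.

The *data* are $d$, $L$, an upper bound on $f(w_1)-f^*$, the noise law, $\phi$ and the hyperparameters. Positive constants $c,C$ depend only on the data unless stated otherwise. The letter $K$ denotes a random variable whose moments are all bounded in terms of the data. All three may change from line to line.

## 3 Theoretical Results

Assumptions 2.1 and 2.2 hold throughout.

### 3.1 Non-Asymptotic Sample Complexity

**Theorem 3.1 (Sample Complexity).** *Almost surely, for all $T\ge1$,*

$$
f(w_T)-f^*\le K\ln(eT),\qquad \frac1T\sum_{t=1}^T\|\nabla f(w_t)\|^2\le\frac{K\ln(eT)}{\sqrt T}.
$$

*If the method is balanced, both bounds hold without the factor $\ln(eT)$.*

### 3.2 Asymptotic Convergence

**Theorem 3.2 (Almost Sure Convergence).** *If the method is balanced, then almost surely $f(w_t)$ converges and $\nabla f(w_t)\to0$.*

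Set $a=1/32$ if $\gamma=1$, and $a=\min\{1/32,(\gamma-1)/3\}$ if $\gamma>1$.

**Theorem 3.3 ($L_p$ Convergence).** *Whether or not the method is balanced, $\mathbb E\|\nabla f(w_t)\|^p\le C_pt^{-a/8}$ for all $p\ge1$ and $t\ge1$.*

### 3.3 Divergence Without Balance

**Theorem 3.4 (Lower Bound).** *Fix any noise law and hyperparameters for which the method is not balanced, and let $\alpha\in(0,1)$. There are a function $f\in C^\infty(\mathbb R^d)$ satisfying Assumption 2.1, a point $w_1$, a constant $c>0$ and deterministic times $T_k\to\infty$ such that, with probability at least $1-\alpha$,*

$$
\liminf_{t\to\infty}\frac{f(w_t)}{\ln t}\ge c,\qquad
\limsup_{t\to\infty}\frac{\|\nabla f(w_t)\|^2}{\ln t}\ge c,\qquad
\liminf_{k\to\infty}\frac{S_{T_k}}{\sqrt{T_k}\ln T_k}\ge c.
$$

*The function $f$ depends on only two linear coordinates.*

Since $\|\nabla f\|^2\le2L(f-f^*)$, all three orders match Theorem 3.1. Balance is therefore necessary and sufficient both for almost sure convergence on all smooth losses and for the rate $\mathcal O(1/\sqrt T)$.

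**Corollary 3.5 (A Gap with SGD).** *Let $d\ge2$ and $\xi_t\sim N(0,I)$. SGD, and Adam with $\gamma=1$, converge almost surely and have rate $\mathcal O(1/\sqrt T)$ on every loss satisfying Assumption 2.1. For each $\gamma>1$, there is such a loss on which Adam diverges as in Theorem 3.4.*

**Remark 1 (Almost sure versus $L_1$ convergence).** Jin et al. derive $L_1$ convergence from almost sure convergence by domination. On the loss in Theorem 3.4, the gradient tends to zero in every $L_p$, yet $\sup_t\|\nabla_t\|=\infty$ with probability at least $1-\alpha$. So their $L_1$ conclusion extends to this setting, but their argument cannot.

**Remark 2 (The square root).** Take $\phi(x)=1/\max\{x,\mu\}$ and $\gamma=1$. This method is balanced for every diagonal $\Sigma$ with entries at least $\mu$. When those entries differ, both Adam and SGD can diverge, while this variant always converges.

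## 4 Framework for the Analysis

We state the main lemmas here and prove them in Appendix B.

Write $X_t\prec b_t$ if $\|X_t\|_{L_p}\le C_{p,\nu}t^\nu b_t$ for all $p\ge1$ and $\nu>0$. Events indexed by $t$ hold *with overwhelming probability* (w.o.p.) if they fail with probability at most $C_qt^{-q}$ for every $q$.

The relation $\prec$ is preserved by sums, products, and maxima over polynomially many terms. For each $\nu>0$, it implies $\|X_t\|\le t^\nu b_t$ w.o.p., and also $\|X_t\|\le Kt^\nu b_t$ for all $t$.

### 4.1 Key Properties of the Adaptive Learning Rates and the Momentum Term

Let $H_t=\eta_tP_t$, with $\eta_0=1$.

**Lemma 4.1 (A Priori Bounds).**

1. *For all $T$, we have $f(w_T)-f^*\le K\ln(eT)$, $S_T\le K\sqrt T\ln(eT)$ and $\|v_T\|+\|P_T^{-1}\|\le K$.*
2. *If $\gamma=1$, then $P_t-P_*\prec t^{-1/2}$. If $\gamma>1$, then $P_t-P_{t-1}\prec t^{-\gamma}$.*
3. *We have $\sup_{t\ge s}\big\|w_t-w_s+\sum_{k=s}^{t-1}H_{k-1}g_k\big\|\prec s^{-1/2}$.*

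To freeze the preconditioner at time $s$, put $Q_s=P_*$ if $\gamma=1$, and $Q_s=P_{s-1}$ if $\gamma>1$. Define

$$
n_s=\lceil s^{3/5}\rceil,\qquad z_{s,t}=w_s-\eta_sQ_s\sum_{k=s}^{t-1}g_k.
$$

**Lemma 4.2 (Freezing).** *Uniformly for $s\le t\le s+n_s$, we have $w_t-z_{s,t}\prec s^{-7/20}$ and $w_t-w_s\prec s^{1/20}$.*

### 4.2 Comparison with a Diffusion

Given $\mathscr F_{s-1}$, let $X_0$ be uniform on the ball $\mathbb B(w_s,1/s)$, and let

$$
dX_\tau=-Q_s\nabla f(X_\tau)\,d\tau-\sqrt{\eta_s}\,Q_s\Sigma^{1/2}dB_\tau. \tag{1}
$$

Put $N_s=s^{3/4+2a}$ and $\tau_{s,t}=\sum_{k=s}^{t-1}\eta_k$.

**Lemma 4.3 (Comparison Inequality).** *Let $s\le t\le s+N_s$ and $1\le\lambda\le1+s^{-1/4-a}$. For every closed set $\Gamma$, which may depend measurably on $w_s$, and every $q$,*

$$
\mathbb P\big(\mathbb B(w_t,s^{-1/4-a/2})\subset\Gamma\big)\le2\,\mathbb P\big(X_{\lambda\tau_{s,t}}\in\Gamma\big)^{1/2}+C_qs^{-q}.
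$$

This inequality has two uses. Under balance, (1) preserves a Gibbs measure, which prevents the loss from climbing. In all cases, the freedom in $\lambda$ compares one iterate with a whole interval of diffusion times. This turns a bound on a time average into a bound on the last iterate.

### 4.3 Constructing the Ratchet

Let

$$
V(x,y)=\cos x\cos y-\sin2x,\qquad W(z)=\sum_{r=-1}^1\vartheta_r5^{-2r}V(5^rz),
$$

where $\vartheta_0=1$ and $\vartheta_{\pm1}\in[0,1]$. Call a pair of positive definite $2\times2$ matrices $(\Pi,D)$ *driving* if

$$
\Pi=\operatorname{diag}(p_1,p_2),\qquad p_1D_{22}>p_2D_{11}.
$$

This says that the second coordinate is hotter than the first. Define $\mathcal Ah=\operatorname{tr}(D\nabla^2h)$ and $\mathcal Bh=\nabla W^\top\Pi\nabla h$.

**Lemma 4.4 (Positive Drift).** *Let $\mathcal K$ be a compact set of driving pairs. There are $c,C,\epsilon_0>0$, depending only on $\mathcal K$, with the following property. For all $(\Pi,D)\in\mathcal K$, all $\vartheta_{\pm1}$ and all $0<\epsilon'\le\epsilon_0$, there is a smooth $h$ with*

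$$
\|h(z)-z_1\|_{C^3(\mathbb R^2)}\le C,\qquad \partial_1h\ge\tfrac12,\qquad(\mathcal A-\epsilon'\mathcal B)h\ge c\,\epsilon'^3.
$$

Thus the periodic potential pushes the iterate to the right, even against a small slope. We give it period of order $1/x$ at position $x$ and add an upward slope of order $1/x$. The iterate then stays ahead of a barrier at $x\asymp t^{1/4}$ and gains height of order $\ln t$. Sparse descents convert part of that height into large gradients.

## 5 Conclusion

For additive noise at the critical step size, $L_1$ convergence always holds. Almost sure convergence and the rate $\mathcal O(1/\sqrt T)$ hold on all smooth losses exactly under balance. In particular, the condition $\delta>0$ cannot be removed from the almost sure theorem of Jin et al., even under noise for which SGD does not need it.

Our constants depend on $d$, $1/\mu$ and $\Sigma^{-1}$, and we have not optimized the exponent in Theorem 3.3. We do not give a criterion for state-dependent noise.

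## Appendix A. Lemmas in Probability Theory

We use Girsanov's theorem and Burkholder's inequality. By the latter, the running maximum of a martingale with $n$ increments, each $\prec b$, is $\prec\sqrt n\,b$. We also use two known results.

**Lemma A.1 (Götze & Zaitsev, 2009).** *Under Assumption 2.2, for all $p\ge2$ and $m\ge1$, one can couple $\xi_1,\dots,\xi_m$ with i.i.d. vectors $\xi_i'\sim N(0,\Sigma)$ so that*

$$
\mathbb E\max_{k\le m}\Big\|\sum_{i\le k}(\xi_i-\xi_i')\Big\|^p\le C_pm.
$$

**Lemma A.2 (Gibbs Measure).** *Let $Q$ be positive definite, $\theta>0$, and $\nabla f$ Lipschitz. Suppose $dX=-Q\nabla f(X)d\tau+\sqrt{2\theta}\,Q^{1/2}dB$. If the density of $X_0$ is at most $Me^{-f/\theta}$, then so is the density of every $X_\tau$.*

This is the classical symmetry of the Langevin semigroup with respect to $e^{-f/\theta}dw$, which need not be a finite measure. The statement passes from $C^\infty$ losses to losses with Lipschitz gradient by mollification and Fatou's lemma.

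## Appendix B. Proofs of the Lemmas

In Appendices B and C we normalize $f^*=0$.

### B.1 Proof of Lemma 4.1

**Learning rates.** The conditions on $\phi$ give

$$
\phi(x)\ge\frac{\phi(1)}{1+x},\qquad|\phi(x)-\phi(x')|\le\phi(0)\frac{|x-x'|}{\max\{x,x'\}}. \tag{2}
$$

Since $v_t\ge\beta_{2,t}v_{t-1}$, they also give $H_t\le H_{t-1}/\beta_{2,t}$. So each entry of $H_t$ increases by at most $Ct^{-3/2}$ at step $t$. As $0\le H_t\le C\eta_tI$, the variations $\Delta_t=\|H_t-H_{t-1}\|$ satisfy

$$
\sum_{t\ge s}\Delta_t\le Cs^{-1/2}. \tag{3}
$$

Put $\omega_t=\|H_tm_t\|^2$ and $\zeta_t=\nabla_t^\top H_{t-1}\nabla_t$. Then

$$
\sqrt{\omega_t}\le\beta_{2,t}^{-1}\big(\beta_1\sqrt{\omega_{t-1}}+\|H_{t-1}g_t\|\big),\qquad\prod_{j=k}^t\beta_{2,j}^{-1}\le C(t-k+2).
$$

Iterating and applying Young's convolution inequality gives

$$
\sum_{t\le T}\omega_t\le C\sum_{t\le T}\big(\eta_t\zeta_t+\|\xi_t\|^2/t\big). \tag{4}
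$$

**Momentum.** Following Liu et al. (2020) and Jin et al., set $u_t=w_t-\frac{\beta_1}{1-\beta_1}H_{t-1}m_{t-1}$. Then

$$
u_{t+1}-u_t=-H_{t-1}g_t+r_t,\qquad r_t=\frac{(H_{t-1}-H_t)m_t}{1-\beta_1}. \tag{5}
$$

We have $\|u_t-w_t\|^2\le C\omega_{t-1}$ and $\|u_{t+1}-u_t\|^2\le C(\omega_t+\omega_{t-1})$. Smoothness therefore gives

$$
f(u_{t+1})-f(u_t)\le-\zeta_t-\nabla_t^\top H_{t-1}\xi_t+\|\nabla_t\|\|r_t\|+C(\omega_t+\omega_{t-1}). \tag{6}
$$

Also $f(w)\le2f(u)+L\|w-u\|^2$ for all $w,u$, because $\|\nabla f\|^2\le2Lf$.

**Energy bound.** Let

$$
Y_T=\max_{t\le T+1}f(w_t)+\sum_{t\le T}\zeta_t,\qquad M_T^*=\max_{t\le T}\Big|\sum_{k\le t}\nabla_k^\top H_{k-1}\xi_k\Big|.
$$

Each $Y_T$ has finite moments, since $H_t$ is bounded and $\nabla f$ grows at most linearly.

The noise satisfies $\|\xi_t\|\le Kt^{1/8}$ and $\sum_{t\le T}\|\xi_t\|^2\le KT$. Hence $\sum_{t\le T}\|\xi_t\|^2/t\le K\ln(eT)$. Since $\|m_t\|\le\max_{k\le t}\|g_k\|$,

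$$
\|\nabla_t\|\|r_t\|\le C\Delta_t(Y_{t-1}+Kt^{1/4}),
$$

and $\sum_t\Delta_tt^{1/4}\le C$ by (3).

Sum (6) and use (4). The terms $C\eta_t\zeta_t$ with $t$ above a constant $t_0$ are absorbed into $Y_T/2$. For $t\le t_0$, use $\zeta_t\le CY_{t-1}$. This gives

$$
Y_T\le K\ln(eT)+CM_T^*+C\sum_{t\le T}(\Delta_t+\mathbf 1_{t\le t_0})Y_{t-1}.
$$

By (3) and the discrete Gronwall inequality, applied on each trajectory,

$$
Y_T\le K\ln(eT)+CM_T^*. \tag{7}
$$

Since $(\nabla_t^\top H_{t-1}\xi_t)^2\le C\eta_t\|\xi_t\|^2\zeta_t\le K\zeta_t$, Burkholder's inequality gives $\|M_T^*\|_{L_p}\le C_p\|Y_T\|_{L_p}^{1/2}$. Thus $Y_T\prec1$.

It follows in turn that $g_t\prec1$, $v_t\prec1$, $P_t^{-1}\prec1$ by (2), and $S_T\prec\sqrt T$. The total quadratic variation of the martingale is then at most $K\sum_tt^{-3/4}\|\nabla_t\|^2\le K$. So $M_\infty^*\le K$, and (7) becomes $Y_T\le K\ln(eT)$.

**Second moments.** If $\gamma=1$, then $tv_t=v_1+\sum_{k=2}^tg_k^{\circ2}$. Expand the squares, and use $S_t\prec\sqrt t$ and Burkholder's inequality. This gives $v_{t,i}-\Sigma_{ii}\prec t^{-1/2}$.

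If $\gamma>1$, then $\prod_t\beta_{2,t}>0$, so

$$
c\le v_{t,i}\le v+\sum_{k\ge1}k^{-\gamma}g_{k,i}^2\le K,\qquad v_t-v_{t-1}\prec t^{-\gamma}. \tag{8}
$$

Together with (2) and the bound on $Y_T$, these estimates prove parts 1 and 2. Part 3 follows by summing (5), using (3) and $m_t\prec1$. ∎

### B.2 Proof of Lemma 4.2

By Lemma 4.1(2), $H_{k-1}-\eta_sQ_s\prec s^{-9/10}$ for $s\le k\le s+n_s$. By Cauchy–Schwarz, the sum of $\|\nabla_k\|$ over this range is $\prec(n_s\sqrt s)^{1/2}\asymp s^{11/20}$. Hence

$$
\sum_{k=s}^{t-1}(H_{k-1}-\eta_sQ_s)\nabla_k\prec s^{-7/20},\qquad\sum_{k=s}^{t-1}(H_{k-1}-\eta_sQ_s)\xi_k\prec s^{-3/5},
$$

where the second sum is a martingale. Lemma 4.1(3) now gives the first claim. The second follows because $z_{s,t}-w_s\prec s^{-1/2}(s^{11/20}+s^{3/10})$. ∎

### B.3 Proof of Lemma 4.3

We may assume that $s$ is large. Write $Q=Q_s$, and put

$$
m=\Big\lfloor\frac{\sqrt s}{10L\phi(0)}\Big\rfloor,\qquad k_j=s+jm.
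$$

At most $Cs^{1/4+2a}$ intervals $[k_j,k_{j+1}]$ are needed to cover $[s,t]$. All sums over $j$ below run over these intervals.

**Coupling.** Apply Lemma A.1 independently on each interval, and interpolate the Gaussian sums by independent Brownian bridges. We obtain a Brownian motion $(B_u)_{u\ge s}$. If $p$ is large enough in terms of $q$ and $a$, then outside an event of probability $C_qs^{-q}$,

$$
\Big\|\sum_{k=k_j}^{\lfloor u\rfloor-1}\xi_k-\Sigma^{1/2}(B_u-B_{k_j})\Big\|\le s^a\qquad\text{for all }j\text{ and }u\in[k_j,k_{j+1}]. \tag{9}
$$

For $u\in[k_j,k_{j+1})$, let $\mathscr G_u$ be generated by $X_0$, $\mathscr F_{k_j-1}$ and the path of $B$ up to time $u$. The noise of an interval is revealed only when that interval ends. Hence $B$ is a Brownian motion in this filtration.

Set $Z_s=X_0$ and $E_j=Z_{k_j}-w_{k_j}$. On $[k_j,k_{j+1})$, let

$$
dZ_u=-\lambda\eta_{\lfloor u\rfloor}Q\nabla f(Z_u)\,du-\frac{E_j}m\,du-\sqrt{\lambda\eta_{\lfloor u\rfloor}\eta_s}\,Q\Sigma^{1/2}dB_u. \tag{10}
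$$

This process is adapted. Without the feedback term $E_j/m$, the variable $Z_t$ would have the conditional law of $X_{\lambda\tau_{s,t}}$.

**Tracking.** For $u\in[k_j,k_{j+1}]$, define $\varrho_j(u)$ by

$$
Z_u-w_{\lfloor u\rfloor}=\Big(1-\frac{u-k_j}m\Big)E_j-\int_{k_j}^u\lambda\eta_{\lfloor r\rfloor}Q\big(\nabla f(Z_r)-\nabla_{\lfloor r\rfloor}\big)dr+\varrho_j(u). \tag{11}
$$

Let $S^{(j)}=\sum_{k_j\le k<k_{j+1}}\|\nabla_k\|^2$. Lemma 4.1(2) and the choice of $a$ give $P_{k-1}-Q\prec s^{-1/4-a}$ on all the intervals. The remainder $\varrho_j(u)$ has four parts.

- The error in Lemma 4.1(3), together with one fractional drift step, is $\prec s^{-1/2}$.
- The sum $\sum(H_{k-1}-\lambda\eta_kQ)\nabla_k$ has coefficients $\prec s^{-3/4-a}$. Its norm is at most $s^{-1/2-a}\sqrt{S^{(j)}}$ times a factor $\prec1$.
- The martingales $\sum(H_{k-1}-\eta_sQ)\xi_k$ and $\int(\eta_s-\sqrt{\lambda\eta_{\lfloor r\rfloor}\eta_s})Q\Sigma^{1/2}dB_r$ have coefficients $\prec s^{-3/4+2a}$. They are $\prec s^{-1/2+2a}$.
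- The last part is $\eta_sQ$ times the vector in (9).

Let $\varrho_j^*=\sup_u\|\varrho_j(u)\|$. Outside an event of probability $C_qs^{-q}$, we have, for all $j$,

$$
\varrho_j^*\le s^{a/8}\big(s^{-1/2+2a}+s^{-1/2-a}\sqrt{S^{(j)}}\big),\qquad\sum_jS^{(j)}\le s^{1/2+a/8},\qquad\|Q^{-1}\|\le s^{a/8}.
$$

Call this the good event. On it, $\sum_j(\varrho_j^*)^2\le Cs^{-1/2-13a/8}$, because $a\le1/32$.

Let $E_j^*$ be the supremum of $\|Z_u-w_{\lfloor u\rfloor}\|$ on $[k_j,k_{j+1}]$. By the choice of $m$, the integral in (11) has norm at most $E_j^*/5$. Therefore

$$
E_j^*\le\tfrac54(\|E_j\|+\varrho_j^*),\qquad\|E_{j+1}\|\le\tfrac14\|E_j\|+\tfrac54\varrho_j^*.
$$

Since $\|E_0\|\le1/s$, we get $\sum_j(E_j^*)^2\le Cs^{-1/2-13a/8}$ on the good event. In particular, $\|Z_t-w_t\|<s^{-1/4-a/2}$.

**Removing the feedback.** The feedback in (10) amounts to replacing $dB_u$ by $dB_u+\psi_udu$, where $\|\psi_u\|\le C\|Q^{-1}\|\|E_j\|$. On the good event,

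$$
\int_s^t\|\psi_u\|^2du\le Cs^{1/2+a/4}\sum_j\|E_j\|^2<1.
$$

Switch off the feedback when this integral reaches $1$, and call the resulting process $\tilde Z$. It equals $Z$ on the good event.

By Girsanov's theorem, there is a density $\mathcal E$ with $\mathbb E[\mathcal E^{-1}]\le e$ under which $(w_s,\tilde Z_t)$ has the law of $(w_s,X_{\lambda\tau_{s,t}})$. By Cauchy–Schwarz,

$$
\mathbb P(\tilde Z_t\in\Gamma)\le\sqrt e\;\mathbb P(X_{\lambda\tau_{s,t}}\in\Gamma)^{1/2}.
$$

On the good event, the inclusion in the lemma implies $\tilde Z_t\in\Gamma$. ∎

### B.4 Proof of Lemma 4.4

A bar denotes the mean over a period. Write

$$
W=\sum_k\hat W_ke^{ik\cdot z},\qquad[k,k']=k^\top\Pi k',\qquad q(k)=k^\top Dk.
$$

Then

$$
\mathcal Ae^{ik\cdot z}=-q(k)e^{ik\cdot z},\qquad\mathcal Be^{ik\cdot z}=-\sum_{k'}[k,k']\hat W_{k'}e^{i(k+k')\cdot z}.
$$

Let $h_0(z)=z_1$. For $j=0,1,2$, let $h_{j+1}$ be the trigonometric polynomial with mean zero that solves $\mathcal Ah_{j+1}=\mathcal Bh_j-\overline{\mathcal Bh_j}$. These polynomials are bounded in $C^3$, uniformly over $\mathcal K$ and $\vartheta_{\pm1}$. For $h=\sum_{j=0}^3\epsilon'^jh_j$,

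$$
(\mathcal A-\epsilon'\mathcal B)h=-\epsilon'\,\overline{\mathcal Bh_0}-\epsilon'^2\,\overline{\mathcal Bh_1}-\epsilon'^3\,\overline{\mathcal Bh_2}-\epsilon'^4\mathcal Bh_3. \tag{12}
$$

The first mean vanishes because $\mathcal Bh_0=p_1\partial_1W$. Next,

$$
h_1=-\sum_k\frac{i[k,e_1]}{q(k)}\hat W_ke^{ik\cdot z},\qquad\mathcal Bh_1=\sum_{k,k'}\frac{i[k,e_1][k,k']}{q(k)}\hat W_k\hat W_{k'}e^{i(k+k')\cdot z}.
$$

The terms with $k'=-k$ are odd in $k$, so $\overline{\mathcal Bh_1}=0$. One more step gives

$$
\overline{\mathcal Bh_2}=-i\sum_{k+k'+k''=0}\frac{[k,e_1][k,k'][k'',k'']}{q(k)q(k'')}\hat W_k\hat W_{k'}\hat W_{k''}. \tag{13}
$$

The frequencies at scale $r$ are $5^r(\pm1,\pm1)$ and $5^r(\pm2,0)$. A triple with sum zero cannot mix scales. Indeed, divide the first coordinates by the smallest $5^r$ present and reduce modulo $5$. In a mixed triple there must then be two members at that scale, with opposite first coordinates. The third member would have first coordinate zero, which is impossible.

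At scale $0$, the only triples are $\{k_+,k_-,k_0\}$ and its negative, where $k_\pm=(1,\pm1)$ and $k_0=(-2,0)$. Put $q_\pm=q(k_\pm)$, so that $q_++q_-=2(D_{11}+D_{22})$. For the orderings $(k_\pm,k_\mp,k_0)$, $(k_\pm,k_0,k_\mp)$ and $(k_0,k_\mp,k_\pm)$, the fraction in (13) equals, respectively,

$$
\frac{p_1^2(p_1-p_2)}{D_{11}q_\pm},\qquad-\frac{2p_1^2(p_1+p_2)}{q_+q_-},\qquad\frac{p_1^2(p_1+p_2)}{D_{11}q_\pm}.
$$

These six terms add up to

$$
J=\frac{4p_1^2(p_1D_{22}-p_2D_{11})}{D_{11}q_+q_-},
$$

which has a positive lower bound on $\mathcal K$.

The product of the three Fourier coefficients is $-i/32$, and the negative triple contributes the same amount to (13). The fraction is homogeneous of degree one in the frequencies. Hence

$$
-\overline{\mathcal Bh_2}=\frac J{16}\sum_{r=-1}^1\vartheta_r^35^{-5r}\ge\frac J{16}.
$$

For small $\epsilon'$, the drift bound follows from (12). The other two bounds follow from the definition of $h$. ∎

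## Appendix C. Proofs of the Convergence Theorems

### C.1 Proof of Theorem 3.1

The general bounds are in Lemma 4.1. Assume now that the method is balanced.

**The loss cannot climb.** The matrix $Q_s\Sigma$ is scalar. So the noise covariance in (1) is $2\theta Q_s$, where $\theta$ is $\mathscr F_{s-1}$-measurable and $0<\theta\le Cs^{-1/2}$. Let $\bar f$ be the maximum of $f$ on $\mathbb B(w_s,1/s)$, and put

$$
\Gamma=\{w:\|w-w_s\|\le s,\ f(w)\ge\bar f+s^{-1/3}\}.
$$

By Lemma A.2, the conditional density of $X_\tau$ is at most $e^{(\bar f-f)/\theta}/\operatorname{vol}\mathbb B(0,1/s)$. Thus

$$
\mathbb P(X_\tau\in\Gamma)\le s^{2d}e^{-cs^{1/6}}.
$$

Apply Lemma 4.3 with $\lambda=1$. For $s\le t\le s+N_s$, the ball $\mathbb B(w_t,s^{-1/4-a/2})$ contains a point outside $\Gamma$ w.o.p. Since $w_t-w_s\prec\sqrt s$, that point has loss below $\bar f+s^{-1/3}$ w.o.p.

Now $\nabla_s,\nabla_t\prec1$, so smoothness gives $f(w_t)\le f(w_s)+s^{-1/4-a/4}$ w.o.p. Since also $f(w_t)\prec1$, and since $(k+1)^4-k^4\le N_{k^4}$ for large $k$,

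$$
\varepsilon_k:=\max_{k^4\le s\le t\le(k+1)^4}\big(f(w_t)-f(w_s)\big)_+\prec k^{-1-a}.
$$

Hence $\sum_k\varepsilon_k\le K$. For $t\ge s\ge k^4$, we have $f(w_t)\le f(w_s)+\sum_{j\ge k}\varepsilon_j$. Therefore

$$
\sup_tf(w_t)\le K,\qquad f(w_t)\text{ converges almost surely}. \tag{14}
$$

**The rate.** Sum (6) over $T\le t<2T$. We have $f(u_T)\le K$ by (14). From B.1, $M_\infty^*\le K$ and $\sum_t\|\nabla_t\|\|r_t\|\le K$. Finally,

$$
\sum_{t=T-1}^{2T}\omega_t\le\frac CT\sum_{t\le2T}\|m_t\|^2\le\frac CT\sum_{t\le2T}\|g_t\|^2\le K.
$$

So $\sum_{T\le t<2T}\zeta_t\le K$, with one $K$ for all $T$. Since $\|P_t^{-1}\|\le K$, this gives $\sum_{T\le t<2T}\|\nabla_t\|^2\le K\sqrt T$. Summing over powers of two yields $S_T\le K\sqrt T$. ∎

### C.2 Proof of Theorem 3.2

Convergence of the loss is (14). Put $s'=s+\lceil\sqrt s\rceil$, and define

$$
\bar w_s=w_s,\qquad\bar w_{t+1}=\bar w_t-\eta_sQ_s\nabla f(\bar w_t).
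$$

Lemma 4.2 and Burkholder's inequality give $w_t-w_s+\eta_sQ_s\sum_{k=s}^{t-1}\nabla_k\prec s^{-1/4}$ for $s\le t\le s'$. By Gronwall's inequality, $w_{s'}-\bar w_{s'}\prec s^{-1/4}$. Hence $f(w_{s'})-f(\bar w_{s'})\to0$ almost surely.

For large $s$ and $s\le t\le s'$, smoothness gives

$$
\|\nabla f(\bar w_t)\|\ge(1-L\phi(0)\eta_s)^{t-s}\|\nabla_s\|\ge c\|\nabla_s\|.
$$

Each step lowers $f(\bar w_t)$ by at least $\frac12\eta_s\nabla f(\bar w_t)^\top Q_s\nabla f(\bar w_t)$. Thus $\|\nabla_s\|^2\le K(f(w_s)-f(\bar w_{s'}))$, which tends to zero by (14). ∎

### C.3 Proof of Theorem 3.3

For large $t$, take $s=t-\lfloor\frac12t^{3/4+2a}\rfloor$. Then $t\le s+N_s$, and $\tau:=\tau_{s,t}\asymp s^{1/4+2a}$.

Apply Itô's formula for (1), conditionally on $\mathscr F_{s-1}$, to mollifications of $f$. Their Hessians are bounded by $L$, and their gradients converge uniformly. With $\bar f$ as in C.1, we obtain

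$$
\mathbb E\int_0^{2\tau}\|\nabla f(X_r)\|^2dr\le\mathbb E\big[\|Q_s^{-1}\|(\bar f+C\eta_s\tau)\big]\le Cs^{a/4}.
$$

The times $\lambda\tau$ allowed in Lemma 4.3 fill an interval of length at least $cs^a$. So some deterministic $\lambda$ satisfies $\mathbb E\|\nabla f(X_{\lambda\tau})\|^2\le Cs^{-3a/4}$.

Take $\Gamma=\{\|\nabla f\|\ge s^{-a/8}\}$. Markov's inequality gives $\mathbb P(X_{\lambda\tau}\in\Gamma)\le Cs^{-a/2}$. By Lemma 4.3 and smoothness,

$$
\mathbb P(\|\nabla_t\|\ge2s^{-a/8})\le Cs^{-a/4}.
$$

Since $\nabla_t\prec1$, Hölder's inequality completes the proof. ∎

## Appendix D. The Proof of Theorem 3.4

### D.1 The Loss Function

The construction has three parameters: $G\ge1$, $\epsilon\in(0,1)$ and $\Lambda\ge\max\{2G,100\}$. They will be chosen in that order. Put $\kappa=\epsilon^7$ and

$$
F(x,y)=F_0(x,y)+U(x)-R(x).
$$

**The ratchet.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1,5]$, and supported in $(1/2,10)$. With $\ell_j=5^{-j}$, set

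$$
F_0(x,y)=\sum_{j:\,\ell_j\le\epsilon^2}\chi(x\ell_j/\epsilon^4)\,\ell_j^2\,V(x/\ell_j,y/\ell_j).
$$

At most two terms are nonzero at each point, and $\ell_j/\epsilon^4\le1/\ell_j$. So $F_0$ is smooth, and $F_0$, $\nabla F_0$ and $\nabla^2F_0$ are bounded by an absolute constant $C_0$. We may also assume $\|\nabla F_0(x,y)\|\le C_0/x$ for $x>0$.

**The slope.** Set $U(x)=\frac\kappa2\ln(1+x^2/\Lambda^2)$. Then $|U''|\le1$, and $0\le U'(x)\le\kappa/x$ for $x>0$.

**The descents.** Let $\Lambda_k=\Lambda^{2^k}$ and $\rho_k^2=\frac\kappa{24}\ln\Lambda_k$. Define slopes and lengths by

$$
(G_k,l_k)=\begin{cases}(G,\,0),&k=0,\\(\rho_k,\,\rho_k),&k\text{ odd},\\(\rho_k/\Lambda_k,\,\rho_k\Lambda_k),&k\ge2\text{ even}.\end{cases}
$$

Let $\chi_k:\mathbb R\to[0,1]$ be smooth and equal to $1$ on $I_k=[\Lambda_k,\Lambda_k+l_k]$. We require it to vanish at distance at least $G_k$ from $I_k$, with $|\chi_k'|\le2/G_k$. The supports lie in the disjoint intervals $[\Lambda_k/2,\Lambda_k^2/4]$. Put

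$$
R(x)=\int_{-\infty}^x\sum_{k\ge0}G_k\chi_k.
$$

Then $R'\ge0$ and $|R''|\le2$.

The descent with index $k\ge1$ has height at most $3\rho_k^2$, and $\sum_{j\le k}\rho_j^2\le2\rho_k^2$. For $x<\Lambda^2/2$, we have $R(x)\le2G^2$ and $U(x)\ge0$. For $x\ge\Lambda^2/2$, we have $R(x)\le2G^2+\frac\kappa4\ln(2x)$ and $U(x)\ge\frac\kappa2\ln(x/2)$. Hence

$$
F\ge-C_0-2G^2-1\ \text{ everywhere},\qquad F\ge\tfrac\kappa4\ln x-C_0-2G^2-1\ \text{ for }x\ge\Lambda^2/2. \tag{15}
$$

For a $2\times d$ matrix $\Psi$ of rank two, let $f(w)=F(\Psi w)$. Choose $w_1$ with $\Psi w_1=(\Lambda,0)$, and write $\Psi w_t=(x_t,y_t)$. The smoothness constant and the initial gap are bounded in terms of $\Psi$ and $G$ alone. Therefore **Lemmas 4.1 and 4.2 hold uniformly in $\epsilon$ and $\Lambda$.**

### D.2 Obtaining Two Temperatures

Put $\Pi_s=\Psi Q_s\Psi^\top$ and $D_s=\frac12\Psi Q_s\Sigma Q_s\Psi^\top$. We choose $\Psi$, $G$ and a compact set $\mathcal K$ of driving pairs such that, for all $\epsilon$ and $\Lambda$,

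$$
\mathbb P\big((\Pi_s,D_s)\in\mathcal K\text{ for all }s\ge2\big)\ge1-\alpha/2. \tag{16}
$$

**Case $\gamma=1$.** The matrix $P_*^{1/2}\Sigma P_*^{1/2}$ is not scalar. Take orthonormal eigenvectors $o_1,o_2$ with eigenvalues $\lambda_1<\lambda_2$, and let $\Psi$ have rows $o_i^\top P_*^{-1/2}$. Then $\Pi_s=I$ and $D_s=\frac12\operatorname{diag}(\lambda_1,\lambda_2)$. Let $\mathcal K$ consist of this pair, and take $G=1$.

**Case $\gamma>1$.** Let $\Psi$ select the first two coordinates. The pair $(\Pi_s,D_s)$ is driving exactly when

$$
\phi(v_{s-1,1})\Sigma_{11}<\phi(v_{s-1,2})\Sigma_{22}.
$$

We arrange three events, each of probability at least $1-\alpha/6$.

1. Since $|\partial_yF|\le C_0$, the sum in (8) gives $\sup_tv_{t,2}\le M_2$, with $M_2$ independent of $G$, $\epsilon$ and $\Lambda$.
2. Choose $M_1$ with $\phi(M_1)\Sigma_{11}<\phi(M_2)\Sigma_{22}$. For $t\ge1$, we have $v_{t,1}\ge\alpha_0g_{1,1}^2\prod_{k\ge2}\beta_{2,k}$. Also $|g_{1,1}|\ge G-C_0-1-|\xi_{1,1}|$. So a large $G$ gives $\inf_{t\ge1}v_{t,1}\ge M_1$.
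3. With $G$ fixed, Lemma 4.1 gives $\sup_tv_{t,1}\le M_3$, with $M_3$ independent of $\epsilon$ and $\Lambda$.

Let $\mathcal K$ be the set of pairs arising from $p_1\in[\phi(M_3),\phi(M_1)]$ and $p_2\in[\phi(M_2),\phi(0)]$. This proves (16).

### D.3 Staying Ahead of the Barrier

Let $b_s=\epsilon^{7/2}s^{1/4}$, and define the $\mathscr F_{s-1}$-measurable event

$$
\Omega_s=\{(\Pi_s,D_s)\in\mathcal K,\ b_s\le x_s\le2b_s\}.
$$

**Lemma D.1.** *Fix $\epsilon$ small enough in terms of $\mathcal K$. Then w.o.p., uniformly in $\Lambda$, the event $\Omega_s$ implies $x_{s+n_s}-x_s\ge b_{s+n_s}-b_s$.*

*Proof.* Work on $\Omega_s$ with $s$ large, and write $n=n_s$. Constants in $\mathcal O(\cdot)$ and $\prec$ may depend on $\epsilon$, but not on $\Lambda$.

Let $\ell$ be the power of $5$ with $x_s\ell/\epsilon^4\in[1,5)$. Then

$$
\tfrac12\sqrt\epsilon\,s^{-1/4}\le\ell\le5\sqrt\epsilon\,s^{-1/4},\qquad\epsilon':=\ell^2/\eta_s\in[\epsilon/4,25\epsilon].
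$$

Set $\vartheta_r=\chi(5^{-r}x_s\ell/\epsilon^4)$. Take $h$ from Lemma 4.4 for $(\Pi_s,D_s)$ and these parameters. All these objects are $\mathscr F_{s-1}$-measurable. Put $\hat z_t=\Psi z_{s,t}/\ell$, so that

$$
\hat z_{t+1}-\hat z_t=-\frac{\eta_s}\ell\big(\Pi_s\nabla F(\Psi w_t)+\Psi Q_s\xi_t\big).
$$

By Lemmas 4.1 and 4.2, w.o.p., for all $s\le t\le s+n$,

$$
|x_t-x_s|\le s^{1/10},\qquad\|\Psi w_t-\ell\hat z_t\|\le s^{-3/10},\qquad\|\nabla_t\|\le s^{1/100}. \tag{17}
$$

Suppose that these $\mathscr F_{t-1}$-measurable bounds hold at time $t$. Only the scales $5\ell$, $\ell$ and $\ell/5$ can be active at $x_t$. In $\nabla F_0$, differentiating the cutoffs contributes $\mathcal O(s^{-3/4})$, and freezing them at $x_s$ costs $\mathcal O(s^{-2/5})$. Thus

$$
\nabla F_0(\Psi w_t)=\ell\nabla W(\hat z_t)+\mathcal O(s^{-3/10}).
$$

A second-order Taylor expansion now gives

$$
\begin{aligned}
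\mathbb E[h(\hat z_{t+1})-h(\hat z_t)\mid\mathscr F_{t-1}]
={}&\frac{\eta_s}{\epsilon'}(\mathcal A-\epsilon'\mathcal B)h(\hat z_t)+\frac{\eta_s}\ell p_1\partial_1h(\hat z_t)\big(R'(x_t)-U'(x_t)\big)\\
&+\mathcal O\big(s^{-11/20}+s^{-1/2}\|\nabla_t\|^2\big).
\end{aligned}
$$

The error includes the cubic remainder, which is $\mathcal O(s^{-3/4}(1+\|\nabla_t\|^3))$.

By (17), $U'(x_t)/\ell\le\kappa/(\ell x_t)\le2\epsilon^3$. Also

$$
\|\nabla_t\|^2\le s^{1/100}\|\nabla_t\|=\mathcal O\big(s^{1/100}(s^{-1/4}+R'(x_t))\big).
$$

The part of the error containing $R'$ is absorbed by the positive $R'$ term, whose coefficient has order $s^{-1/4}$. By Lemma 4.4, the conditional drift is therefore at least

$$
\eta_s(c_1\epsilon^2-C_1\epsilon^3)-\mathcal O(s^{-11/20})\ge c_2\epsilon^2\eta_s
$$

for small $\epsilon$ and large $s$. Here $c_1$, $C_1$ and $c_2$ depend only on $\mathcal K$.

The martingale increments of $\mathbf 1_{\Omega_s}h(\hat z_t)$ are $\prec s^{-1/4}$. Their sum over the block is $\prec s^{1/20}$, which is negligible compared with $n\eta_s\asymp s^{1/10}$. Since $h(z)-z_1$ is bounded, w.o.p. on $\Omega_s$,

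$$
x_{s+n}-x_s\ge\tfrac34c_2\epsilon^2n\eta_s\ell-s^{-3/10}\ge\tfrac14c_2\epsilon^{5/2}ns^{-3/4}.
$$

On the other hand, $b_{s+n}-b_s\le\frac14\epsilon^{7/2}ns^{-3/4}$. The lemma follows if $\epsilon\le c_2$. ∎

Fix such an $\epsilon$. Choose $s_0\ge2$, independent of $\Lambda$, so that the following holds with probability at least $1-\alpha/4$. For every $s\ge s_0$, the implication in Lemma D.1 is true, and $|x_t-x_s|\le s^{1/10}$ for $s\le t\le s+n_s$. Enlarge $s_0$ so that, for $s\ge s_0$,

$$
2b_s-s^{1/10}\ge b_{s+n_s},\qquad b_s-s^{1/10}\ge b_{s+n_s}/2. \tag{18}
$$

The moments of $x_{s_0}-x_1$ are bounded uniformly in $\Lambda$, and $x_1=\Lambda$. Choose $\Lambda$ so that $\mathbb P(x_{s_0}\ge b_{s_0})\ge1-\alpha/4$.

Intersect these two events with the event in (16). On the intersection, $x_s\ge b_s$ implies $x_{s+n_s}\ge b_{s+n_s}$ for every $s\ge s_0$. This follows from Lemma D.1 when $x_s\le2b_s$, and from (18) otherwise. Induction over consecutive blocks, with (18) inside each block, gives

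$$
\mathbb P\big(x_t\ge b_t/2\text{ for all }t\ge s_0\big)\ge1-\alpha. \tag{19}
$$

### D.4 Deriving the Three Lower Bounds

Work on the event in (19). Constants may now depend on the whole construction.

**The loss.** By (15), $f(w_t)\ge\frac\kappa{16}\ln t-C$ for all large $t$.

**The last iterate.** We have $x_t\to\infty$, and $x_{t+1}-x_t\to0$ almost surely. So for every large odd $k$, some $x_t$ lies in $I_k$. These times tend to infinity with $k$, and (19) gives $t\le C\Lambda_k^4$. At such a time,

$$
\|\nabla_t\|^2\ge c\rho_k^2\ge c\ln t.
$$

**The average.** Let $k$ be large and even. Let $\tau$ be the first time with $x_\tau\ge2\Lambda_k$. Then $x_\tau=2\Lambda_k+o(1)$, and $\tau\le C\Lambda_k^4$ by (19).

On $I_k\times\mathbb R$, we have $\|\nabla F_0\|+U'\le C/\Lambda_k=o(G_k)$. Hence $\nabla F=-G_k(e_1+o(1))$ there. Recall that $K^{-1}I\le P_j\le\phi(0)I$. So whenever $x_j\in I_k$, the first coordinate of $-\Psi H_{j-1}\nabla_j$ lies in $[0,C_2\eta_jG_k]$, with $C_2$ deterministic.

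Put $N=\lfloor\Lambda_k^4/(4C_2)^2\rfloor$. Suppose that $t\le\tau+N$ and that $x_j\in I_k$ for $\tau\le j<t$. The accumulated drift then lies between $0$ and $2C_2G_k\sqrt N\le l_k/2$.

By Burkholder's inequality, $\sum_{j\le t}H_{j-1}\xi_j\prec1$. Together with Lemma 4.1(3), this bounds all other contributions to $x_t-x_\tau$ by $Kt^{1/8}=o(\Lambda_k)$. Thus

$$
2\Lambda_k-o(\Lambda_k)\le x_t\le2\Lambda_k+l_k/2+o(\Lambda_k).
$$

Since $l_k/\Lambda_k\to\infty$, it follows that $x_t\in I_k$. By induction, the iterate stays in $I_k$ for at least $N$ steps.

Take $T_k=\lceil C_3\Lambda_k^4\rceil$, with $C_3$ deterministic and large enough that $T_k\ge\tau+N$. For all large even $k$,

$$
S_{T_k}\ge cNG_k^2\ge c\Lambda_k^2\ln\Lambda_k\ge c\sqrt{T_k}\ln T_k.
$$

This completes the proof. ∎
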